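# Concave Efficient Compromise Arcs in Convex Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a problem with $q$ criteria whose outcome set $Z$ is such that $Z-\mathbb R^q_+$ is closed and convex. If the set of efficient outcomes is closed, as it is for every convex quadratic problem, any two of them are joined by an efficient arc along which all criteria are concave. For nonclosed efficient sets this can fail, but concavity can still be achieved for an arbitrarily small augmentation of the criteria. Consequently, an efficient set contained in $[0,1]^q$ has geodesic diameter at most $2q-2$, and this bound is best possible. Under the same normalization, $O(q/\varepsilon)$ convex programs produce a chain of efficient compromises with steps at most $\varepsilon$. Computing a concave efficient chain is PPAD-complete for linear problems when $q$ is part of the input.

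**Key words:** Benson's method, Concave arcs, Efficient set, Geodesic diameter, Multicriteria optimization, PPAD

## 1. Introduction

This paper is concerned with curves in the efficient set of the Multicriteria Optimization Problem

$$\mathrm{MP}:\ \max!\{f(x)\mid x\in X\}$$

with outcome set $Z:=f(X)\subset\mathbb R^q$. We call the MP *closed convex* if $Z-\mathbb R^q_+$ is closed and convex. This holds if $X$ is compact and convex and $f$ is continuous and concave. By Helbig [9], it also holds for the Convex Quadratic Multicriteria Optimization Problem (QMP), in which $X$ is a polyhedron and the criteria are concave quadratic.

Let $a,b$ be efficient outcomes, for instance the positions of two decision makers (DMs), and set $v(t):=(1-t)a+tb$. An arc $\alpha$ of efficient outcomes from $a$ to $b$ is an *efficient compromise arc* if $\alpha(t)\ge v(t)$ for all $t\in[0,1]$. Building on Benson [4] and on Guddat and Guerra [8], Hirschberger [11] constructed such an arc for the QMP. He maximizes a fixed weighted sum subject to $f(x)\ge v(t)$ and breaks ties by the Euclidean norm.

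The arc is meant to let a DM pass gradually from $a$ to $b$ and select a preferred point on the way. Continuity alone does not serve this purpose. With four linear criteria of bounded range, the arc of [11] can oscillate exponentially often (Example 4.1).

We therefore ask for an arc each of whose subarcs is, after affine reparametrization, an efficient compromise arc between its own endpoints. Equivalently, *every criterion is concave along the arc*. Then no criterion falls and later rises again. Moreover, every nondecreasing concave value function is concave along the arc, so one arc allows all such DMs to find their preferred points by a one-dimensional search.

Earlier results on arcs in the efficient set are topological. Peleg [18] proved that the efficient set of a closed convex set is contractible, and Luc [13] extended this to other ordering cones. Makarov, Rachkovski and Song [14] and Ginchev [7] studied arcwise connectedness in more general spaces. Concavity requirements are familiar from bargaining theory [5, 16, 19]. In particular, the egalitarian rule, which raises all components of $v(t)$ equally and as far as possible, is concave. Its values may, however, be dominated, and need not belong to $Z$. We know of no earlier general existence theorem for concave efficient arcs, and of no determination of the largest possible geodesic diameter of an efficient set.

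Our main result, Theorem 3.2, gives concave efficient arcs for every closed convex MP with a closed efficient set. This includes every QMP. For an arbitrary closed convex MP and every $\rho>0$, it gives an efficient compromise arc along which the augmented criteria $f_i+\rho\sum_jf_j$ are concave.

Section 4 derives the sharp bound $2q-2$ on the geodesic diameter of efficient sets in the unit cube. Section 5 shows that finely spaced efficient compromises, of total length at most three times this bound, can be computed by convex programming. It also shows that computing a concave efficient chain is PPAD-complete for linear problems with a variable number of criteria. Section 6 shows that closedness of the efficient set cannot be omitted for exact concavity, and that the result does not extend to three DMs.

## 2. Preliminaries

### 2.1. NOTATION

The relations $\ge$ and $>$ between vectors are componentwise. We say that $y$ *dominates* $z$ if $y\ge z$ and $y\ne z$. The vector of ones is $e$, and $z_+$ is the componentwise positive part of $z$. We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|$ for the Euclidean norm. For $K\subset\mathbb R^q$, the set of points of $K$ not dominated within $K$ is $E(K)$.

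An *arc* is a continuous map on $[0,1]$. Its *$p$-length* is its length in the norm $\|\cdot\|_p$. The 1-length is the sum of the total variations of the components, and it bounds every $p$-length. A *chain* is a finite sequence $z^0,\dots,z^N$.

DEFINITION 2.1. An arc or chain is *efficient* if its points lie in $E(Z)$. An arc is *concave* if all its components are concave. A chain is *concave* if

$$2z^k\ge z^{k-1}+z^{k+1},\qquad k=1,\dots,N-1.$$

If $\alpha$ is a concave efficient arc, then $(\alpha(k/N))_{k=0}^N$ is a concave efficient chain.

### 2.2. MULTICRITERIA OPTIMIZATION

Throughout, the MP is closed convex and $a,b\in E(Z)$. For $v\in Z-\mathbb R^q_+$, set

$$Z(v):=(Z-\mathbb R^q_+)\cap(v+\mathbb R^q_+).$$

This closed convex set is compact, since a nonzero recession direction would be nonnegative and would contradict the efficiency of $a$. Directly from the definitions,

$$E(Z(v))=E(Z)\cap(v+\mathbb R^q_+),\qquad v\in E(Z)\iff Z(v)=\{v\}. \tag{1}$$

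Benson's problem $\mathrm{MP}_\lambda(v)$, with $\lambda>0$, is to maximize $\lambda^{\mathrm T}z$ on $Z(v)$. Its solutions are efficient outcomes above $v$. The compromises between $a$ and $b$ are described by the compact convex set

$$D:=\{(t,z)\mid t\in[0,1],\ z\in Z(v(t))\}.$$

The set $E(Z)$ need not be closed [1]. It is closed whenever the Domination Problem is stable in the sense of [11], that is, whenever $v\mapsto E(Z(v))$ is continuous. Indeed, if efficient outcomes $z^k$ converge to $z$, lower semicontinuity and (1) give $E(Z(z))=\{z\}$.

For completeness, we prove closedness directly for a class containing the QMP. The argument is the classical one for weakly analytic constraints (cf. [3]).

PROPOSITION 2.1. *Let the MP be closed convex, with $X=\{x\in\mathbb R^n\mid h(x)\ge0\}$, where $f$ and $h$ consist of finitely many concave polynomials. Then $E(Z)$ is closed.*

*Proof.* Let $z^k=f(x^k)\in E(Z)$, with $x^k\in X$, converge to $z$. Set $g:=(f,h)$ and $\beta:=(z,0)$. The convex set $S:=\{x\mid g(x)\ge\beta\}$ is nonempty because $Z-\mathbb R^q_+$ is closed. Let $I$ consist of the indices $i$ for which $g_i=\beta_i$ throughout $S$. By averaging, choose $\bar x\in S$ with $g_i(\bar x)>\beta_i$ for all $i\notin I$. Let $U$ be the subspace of directions along which all $g_i$, $i\in I$, are everywhere constant.

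Suppose that $g_i(\bar x+d)\ge\beta_i$ for all $i\in I$. Then $\bar x+td\in S$ for small $t\ge0$, so these polynomials are constant on the line $\bar x+\mathbb Rd$. By concavity they are constant on all parallel lines. Hence $d\in U$.

Let $d^k$ be the projection of $x^k-\bar x$ onto $U^\perp$. For $i\in I$,

$$g_i(\bar x+d^k)=g_i(x^k)\ge\beta_i-o(1).$$

If $\|d^k\|\ge\delta>0$ along a subsequence, concavity and the preceding paragraph show that every accumulation point of $\delta d^k/\|d^k\|$ along that subsequence lies in $U\cap U^\perp$. This is impossible, so $d^k\to0$.

For large $k$, therefore, $\bar x+d^k\in X$ and $f(\bar x+d^k)\ge z^k$, with strict inequality in every criterion outside $I$. Since $z^k$ is efficient, all criteria belong to $I$. Thus $f=z$ on $S$, and $z\in E(Z)$. □

## 3. Existence of Concave Efficient Arcs

We seek a chain in which every interior point is an efficient improvement of the midpoint of its neighbors. The improvement has to depend continuously on the midpoint. Continuous maps onto the efficient set were already used by Peleg [18]. We use a penalty scalarization in the manner of Wierzbicki [21].

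LEMMA 3.1. *Let $K\subset[0,1]^q$ be nonempty, compact and convex, and let $\tau>0$. For $v\in\mathbb R^q$, let $R_\tau(v)$ be the unique solution of*

$$\min!\{\|e-z\|^2+\tau\|(v-z)_+\|^2\mid z\in K\}. \tag{2}$$

*Then:*

(i) $R_\tau(v)\in E(K)$;

(ii) $R_\tau(v)\ge v-\sqrt{q/\tau}\,e$ *for* $v\in K$;

(iii) $\|R_\tau(v)-R_\tau(w)\|\le\tau\|v-w\|$ *for all* $v,w\in\mathbb R^q$.

*Proof.* The objective is strictly convex, and on the cube it is strictly decreasing in every component. This gives uniqueness and (i). For $v\in K$, its value at $z=v$ is at most $q$, which gives (ii).

Half its gradient is $F_v(z):=z-e-\tau(v-z)_+$. This map is strongly monotone in $z$ with constant 1, and Lipschitz in $v$ with constant $\tau$. Put $z:=R_\tau(v)$ and $y:=R_\tau(w)$. Optimality gives $F_v(z)^{\mathrm T}(y-z)\ge0\ge F_w(y)^{\mathrm T}(y-z)$. Hence

$$
\begin{aligned}
\|y-z\|^2&\le(F_v(y)-F_v(z))^{\mathrm T}(y-z)\\
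&\le(F_v(y)-F_w(y))^{\mathrm T}(y-z)\le\tau\|v-w\|\,\|y-z\|.
\end{aligned}
$$

This proves (iii). □

THEOREM 3.1. *Let $K\subset\mathbb R^q$ be compact and convex. Any two points $a,b\in E(K)$ are joined by a concave arc in $\operatorname{cl}E(K)$.*

*Proof.* After translation and scaling, $K\subset[0,1]^q$. Fix $N\ge2$, put $z^0:=a$ and $z^N:=b$, and define

$$H(z^1,\dots,z^{N-1}):=\left(R_\tau\!\left(\frac{z^{k-1}+z^{k+1}}2\right)\right)_{k=1}^{N-1}. \tag{3}$$

This is a continuous map of $K^{N-1}$ into itself. By Brouwer's theorem it has a fixed point, which by Lemma 3.1 satisfies

$$z^k\in E(K),\qquad z^k\ge\tfrac12(z^{k-1}+z^{k+1})-\sqrt{q/\tau}\,e .$$

Letting $\tau\to\infty$ and passing to a convergent subsequence, we obtain a concave chain from $a$ to $b$ in $\operatorname{cl}E(K)$. Its piecewise affine interpolation $\alpha_N$, with nodes $k/N$, is a concave arc in $K$.

A concave function from $[0,1]$ to $[0,1]$ has Lipschitz constant at most $1/\delta$ on $[\delta,1-\delta]$. By the Arzelà–Ascoli theorem, a subsequence of $(\alpha_N)$ converges locally uniformly on $(0,1)$. The endpoints are fixed, so it converges pointwise on $[0,1]$ to a concave map $\alpha$ with $\alpha(0)=a$ and $\alpha(1)=b$. On $(0,1)$, the map $\alpha$ is continuous, and along the subsequence

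$$\alpha(t)=\lim\alpha_N(\lfloor Nt\rfloor/N)\in\operatorname{cl}E(K).$$

Concavity gives $\alpha(t)\ge(1-t)a+tb$. Every accumulation point of $\alpha(t)$ as $t\downarrow0$ is therefore a point of $K$ above $a$, and equals $a$ by efficiency. Thus $\alpha$ is continuous at 0. The same argument applies at 1. □

The closure may contain dominated points. To exclude them in the general case, we dilate the ordering cone, as in Henig's notion of proper efficiency [10], but only within each set $Z(v(t))$. Since $Z(a)$ and $Z(b)$ are singletons, the endpoints need not be properly efficient.

THEOREM 3.2. *Let the MP be closed convex and $a,b\in E(Z)$.*

(i) *If $E(Z)$ is closed, there is a concave efficient arc from $a$ to $b$. In particular, this holds for every QMP.*

(ii) *Whether or not $E(Z)$ is closed, for every $\rho>0$ there is an efficient compromise arc $\alpha$ from $a$ to $b$ such that $\alpha_i+\rho\,e^{\mathrm T}\alpha$ is concave for $i=1,\dots,q$.*

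*Proof.* (i) Apply Theorem 3.1 to $K:=Z(v)$, where $v$ is the componentwise minimum of $a$ and $b$. By (1), $E(K)$ is a closed subset of $E(Z)$ containing $a$ and $b$. Proposition 2.1 covers the QMP.

(ii) The linear map $Tz:=z+\rho(e^{\mathrm T}z)e$ is invertible, and $Ty>Tz$ whenever $y$ dominates $z$. Consider the compact convex set

$$K:=\{(t,-t,Tz)\mid(t,z)\in D\}\subset\mathbb R^{q+2}.$$

Comparable points of $K$ have the same $t$. Hence $(0,0,Ta)$ and $(1,-1,Tb)$ belong to $E(K)$ by (1). Theorem 3.1 joins them by a concave arc $(\theta,-\theta,T\alpha)$ in $\operatorname{cl}E(K)$. Both $\theta$ and $-\theta$ are concave, so $\theta(t)=t$. Thus $\alpha$ is an arc with $\alpha(t)\in Z(v(t))$, and $T\alpha$ is concave.

Suppose that $\alpha(t)\notin E(Z)$ for some $t\in(0,1)$. By (1), it is dominated by some $y$ with $(t,y)\in D$, and then $Ty>T\alpha(t)$. Choose points $(t_k,-t_k,Tz^k)\in E(K)$ converging to $(t,-t,T\alpha(t))$. On the segments joining $(t,y)$ to $(0,a)$ and to $(1,b)$ there are points $(t_k,y^k)\in D$ with $y^k\to y$. For large $k$ we have $Ty^k>Tz^k$, contradicting efficiency in $K$. □

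COROLLARY 3.1. *If $X$ is a polyhedron and $f$ is affine, the concave efficient arc can be chosen piecewise affine, with no more pieces than there are maximal efficient faces of $Z$.*

*Proof.* The set $E(Z)$ is the union of these finitely many faces. Take an arc $\alpha$ from Theorem 3.2(i) and put $t_0:=0$. Given $t_j<1$, choose one of the faces that contains $\alpha(t)$ for values $t>t_j$ arbitrarily close to $t_j$. It also contains $\alpha(t_j)$. Let $t_{j+1}$ be the last time at which $\alpha$ lies in it. No face is chosen twice, so the sequence reaches 1. The affine interpolation of $\alpha$ at the nodes $t_j$ is concave, and each piece lies in an efficient face. □

## 4. Application to Benson's Method and the Length of Efficient Arcs

We first show what can happen when the weights in Benson's method are fixed. The example is of the kind known from parametric linear programming [15].

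EXAMPLE 4.1. Let $n\ge2$ and $h(s):=\min\{2s,2-2s\}$. Define

$$X:=\{x\in[0,1]^{n+1}\mid x_k\le h(x_{k-1}),\ k=1,\dots,n\},$$

$$f(x):=\Big(x_0,\ 1-x_0,\ x_n,\ 2x_1-x_n+\sum_{k=1}^n4^{-k}x_k\Big).$$

The outcomes $a=(0,1,0,0)$ and $b=(1,0,0,0)$ are efficient, and $f(x)\ge v(t)$ forces $x_0=t$.

Let $x_k^*:=h^k(t)$ be the iterates of $t$ under $h$. For $x\in X$ with $x_0=t$, put $d_k:=h(x_{k-1})-x_k\ge0$. Since $h$ has Lipschitz constant 2, induction gives

$$x_k-x_k^*\le-d_k+\sum_{j<k}2^{k-j}d_j.$$

Summation, together with $x_1\le x_1^*$, yields

$$e^{\mathrm T}f(x)-e^{\mathrm T}f(x^*)\le-2^{-n}\sum_{j=1}^n2^{-j}d_j .$$

For $t\in[1/4,3/4]$ we have $f(x^*)\ge v(t)$, so $f(x^*)$ is the unique solution of $\mathrm{MP}_e(v(t))$. Its third component $h^n(t)$ has variation $2^{n-1}$ on this interval. The arc of [11] for $\lambda=e$ thus has length at least $2^{n-1}$, although every criterion takes values in $[-1,3]$.

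Concave arcs admit a bound depending only on the ranges of the criteria. Set

$$M_i:=\max\{z_i\mid(t,z)\in D\},\qquad L:=\sum_{i=1}^q(2M_i-a_i-b_i). \tag{4}$$

In Example 4.1, $L<9$ for every $n$.

THEOREM 4.1. *Let the MP be closed convex and $a,b\in E(Z)$.*

(i) *For every $\varepsilon>0$ there is an efficient compromise arc from $a$ to $b$ of 1-length at most $L+\varepsilon$. If $E(Z)$ is closed, there is one of 1-length at most $L$.*

(ii) *If $E(Z)\subset[0,1]^q$, then $L\le2q-2$.*

*Proof.* (i) A continuous concave function $g$ on $[0,1]$ has variation $2\max g-g(0)-g(1)$. A concave efficient arc is a compromise arc, so its components are bounded by the $M_i$. Its 1-length is therefore at most $L$. This settles the closed case.

In general, take $\alpha$ from Theorem 3.2(ii) and put $\sigma:=e^{\mathrm T}\alpha$. Adding the functions $\alpha_i+\rho\sigma$ shows that $\sigma$ is concave. Hence

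$$\operatorname{Var}\sigma\le L,\qquad \operatorname{Var}(\alpha_i+\rho\sigma)\le2M_i-a_i-b_i+\rho L.$$

It follows that $\sum_i\operatorname{Var}\alpha_i\le(1+2q\rho)L$. Now choose $\rho$ small.

(ii) Each $M_i$ is attained at an efficient outcome $y^i$, because a point of $Z$ above a compromise is again a compromise. Thus $y^i\ge0$ and $0\le a_i\le M_i\le1$.

Suppose that $\sum_i(M_i-a_i)>q-1$. Then all $M_i$ are positive, and $1-a_i/M_i\ge M_i-a_i$ gives $\sum_ia_i/M_i<1$. Choose $\mu_i>a_i/M_i$ with $\sum_i\mu_i=1$. The point $\sum_i\mu_iy^i$ of $Z-\mathbb R^q_+$ dominates $a$, a contradiction. Hence $\sum_i(M_i-a_i)\le q-1$, and the same holds for $b$. □

The *geodesic distance* of two efficient outcomes is the infimum of the lengths of the efficient arcs joining them. The *geodesic diameter* of $E(Z)$ is the supremum of these distances.

COROLLARY 4.1. *Let $q\ge2$ and $1\le p\le\infty$. Over all closed convex MPs with $\emptyset\ne E(Z)\subset[0,1]^q$, the supremum of the geodesic diameter of $E(Z)$ in the $\ell_p$ norm equals $2q-2$.*

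*Proof.* Theorem 4.1 gives the upper bound. For the lower bound, let $0<\delta<1/2$, $X:=[0,1]$ and $g_j(x):=\min\{\delta^{-j}x,1\}$. Define concave criteria with values in $[0,1]$ by

$$f_j(x):=\min\{g_j(x),g_j(1-x)\},\qquad j=1,\dots,q-2,$$

$$f_{q-1}(x):=(1-\delta)g_{q-1}(x)+\delta x,\qquad f_q(x):=f_{q-1}(1-x).$$

The last two criteria are strictly monotone in opposite directions. Thus $f$ is a homeomorphism of $X$ onto $E(Z)$, and every efficient arc from $f(0)$ to $f(1)$ is at least as long as $f$.

Consider the intervals $[\delta^{j+1},\delta^j]$, $j=1,\dots,q-1$, and their reflections about $1/2$. They have disjoint interiors, and on each of them some criterion changes by at least $(1-\delta)^2$. The $p$-length of $f$ is therefore at least $(2q-2)(1-\delta)^2$. Let $\delta\to0$. □

## 5. Numerical Realization

In practice, an arc is presented to the DM as a chain. If concavity is not required, a variant of Benson's method with a moving least outcome value and a controlled step size gives a short chain.

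ALGORITHM 5.1. Let $a,b\in E(Z)$ and $\varepsilon>0$.

*Step 0.* Compute a maximizer $(t^*,m)$ of $e^{\mathrm T}z$ over $(t,z)\in D$.

*Step 1.* Put $z:=a$. While $\|m-z\|_1>\varepsilon$, compute a solution $(s,y)$ of

$$\min!\big\{s\ \big|\ s\in[0,1],\ y\in Z(z+s(m-z)),\ e^{\mathrm T}(y-z)+2s\|(z-m)_+\|_1\ge\varepsilon\big\} \tag{5}$$

and put $z:=y$.

*Step 2.* Repeat Step 1 starting from $b$. Output the points visited from $a$, then $m$, then the points visited from $b$ in reverse order.

All these problems are convex programs. For the QMP, they have a linear objective and convex quadratic constraints.

THEOREM 5.1. *For a closed convex MP, Algorithm 5.1 solves at most $1+3L/\varepsilon$ convex programs. It returns an efficient chain $a=z^0,\dots,z^N=b$ with*

$$\|z^k-z^{k-1}\|_1\le\varepsilon,\qquad\sum_{k=1}^N\|z^k-z^{k-1}\|_1\le3L,$$

*and $z^k\ge v(t_k)$ for some $0=t_0\le\dots\le t_N=1$.*

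*Proof.* The point $m$ is efficient. Suppose that the current point $z$ is efficient, $z\ge v(t)$ and $\|m-z\|_1>\varepsilon$. The feasible set of (5) is compact. It contains $(1,m)$, where the left side of the last constraint equals $\|m-z\|_1$. By (1), it has no point with $s=0$.

At every optimal $(s,y)$, the last constraint is tight. Otherwise $(\theta s,z+\theta(y-z))$ would be feasible for some $\theta<1$. It follows that $y$ is efficient, since an outcome dominating $y$ would give an optimal solution with slack.

Moreover, $y\ge v(t+s(t^*-t))$, so the compromise parameter moves monotonically towards $t^*$. From $z-y\le s(z-m)$ we obtain

$$\|y-z\|_1=e^{\mathrm T}(y-z)+2\|(z-y)_+\|_1\le\varepsilon .$$

The choice of $m$ gives $e^{\mathrm T}z\le e^{\mathrm T}m$, that is, $\|(z-m)_+\|_1\le\|(m-z)_+\|_1$. Thus

$$\Psi(z):=e^{\mathrm T}(m-z)+2\|(m-z)_+\|_1\ge\|m-z\|_1 .$$

Since $m-y\le(1-s)(m-z)$,

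$$\Psi(z)-\Psi(y)\ge e^{\mathrm T}(y-z)+2s\|(m-z)_+\|_1\ge\varepsilon.$$

Step 1 therefore takes at most $\Psi(a)/\varepsilon$ iterations. Its chain, including the final step to $m$, has length at most $\Psi(a)\le3\sum_i(M_i-a_i)$. Adding the corresponding bounds for $b$ proves the theorem. □

We next consider concave chains. For $N=2$, one solution of Benson's problem at $v(1/2)$ suffices. The following lemma shows that the case $N=3$ already contains a fixed point problem.

LEMMA 5.1. *Let $W\subset[1,2]^d$ be nonempty, compact and convex, and let $\pi$ be the projection onto the first $l$ coordinates. Let $G:W\to\mathbb R^l$ be continuous and concave, with $G(W)\subset E(\pi W)$. In $\mathbb R\times\mathbb R\times\mathbb R^l\times\mathbb R^d$, put*

$$a:=(0,0,0,0),\qquad b:=(3,-3,0,0),$$

$$\varphi^1(w):=(1,-1,\pi w,2w),\qquad\varphi^2(w):=(2,-2,2G(w),w),$$

$$Z:=\operatorname{conv}\big(\{a,b\}\cup\varphi^1(W)\cup\varphi^2(W)\big).$$

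*Then $a,b\in E(Z)$. Every concave efficient chain $a,z^1,z^2,b$ has $z^1=\varphi^1(w)$, where*

$$w\in E(W),\qquad\pi w=G(w). \tag{6}$$

*Proof.* Comparable points of $Z$ have the same first coordinate, so $a$ and $b$ are efficient. By concavity of $\varphi^1$ and $\varphi^2$, every $z\in Z$ satisfies

$$z\le\mu_0a+\mu_1\varphi^1(w^1)+\mu_2\varphi^2(w^2)+\mu_3b$$

for some convex weights $\mu_k$ and some $w^1,w^2\in W$, with equality in the first two coordinates.

If the first coordinate is 1, then $\mu_1+2\mu_2+3\mu_3=1$. Choose $\tilde w\in W$ with $\pi\tilde w=G(w^2)$, and put $w:=(1-2\mu_2)w^1+2\mu_2\tilde w\in W$. Since $w^2\le4\tilde w$,

$$\mu_1\pi w^1+2\mu_2G(w^2)\le\pi w,\qquad2\mu_1w^1+\mu_2w^2\le2w.$$

Hence $z\le\varphi^1(w)$.

If the first coordinate is 2, then $3\mu_0+2\mu_1+\mu_2=1$. Put $w:=2\mu_1w^1+(1-2\mu_1)w^2\in W$. Since $\pi w^1\le4G(w^1)$ and $G$ is concave,

$$\mu_1\pi w^1+2\mu_2G(w^2)\le2G(w),\qquad2\mu_1w^1+\mu_2w^2\le w.$$

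Hence $z\le\varphi^2(w)$.

In a concave chain $a,z^1,z^2,b$, concavity in the first two coordinates forces $z^k$ to have first coordinate $k$. If the chain is efficient, it follows that $z^1=\varphi^1(w)$ and $z^2=\varphi^2(w')$ for some $w,w'\in W$. As $\varphi^1$ preserves domination, $w\in E(W)$.

The inequality $2z^2\ge z^1+b$ gives $w'\ge w$, so $w'=w$. The inequality $2z^1\ge a+z^2$ then gives $\pi w\ge G(w)$. Equality holds because $G(w)\in E(\pi W)$. □

Any compact $W$ can be placed in $[1,2]^d$ by translation and positive scaling. If $G$ is transformed accordingly, the other hypotheses and (6) are unaffected. We do this tacitly below.

Let CONCAVE CHAIN be the following search problem. The input consists of a polytope $X$ given by rational inequalities, a rational affine map $f$, rational efficient outcomes $a,b$, and $N\ge2$ in unary. The output is a rational concave efficient chain $a=z^0,\dots,z^N=b$. We use two known results about the complexity class PPAD [17].

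(A) Consider a family of self-maps $H$ of a unit cube that can be evaluated at rational points in polynomial time, and whose Lipschitz constants have polynomial encoding length. Given $\eta>0$ in binary, finding $y$ with $\|H(y)-y\|_\infty\le\eta$ belongs to PPAD (Etessami and Yannakakis [6]).

(B) For some constant $\varepsilon_1>0$, finding an $\varepsilon_1$-approximate Nash equilibrium is PPAD-hard for polymatrix games with two actions per player, degree at most three, and bilateral payoffs in $[0,1]$ (Rubinstein [20]).

THEOREM 5.2. *CONCAVE CHAIN is PPAD-complete, even for $N=3$. Moreover, there is an absolute constant $\varepsilon_0>0$ for which the following task is PPAD-hard on instances with $N=3$ and $Z\subset[0,1]^q$: find a point within $\ell_\infty$ distance $\varepsilon_0$ of the point $z^1$ of some concave efficient chain.*

*Proof. Membership.* Rescale so that $Z\subset[0,1]^q$, and use Lemma 3.1 with $K=Z$. Problem (2) is equivalent to the convex quadratic program

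$$\min!\{\|e-f(x)\|^2+\tau\|u\|^2\mid x\in X,\ u\ge v-f(x)\},$$

which can be solved exactly in polynomial time [12]. Formula (3) defines a $\tau$-Lipschitz map from $[0,1]^{q(N-1)}$ into $E(Z)^{N-1}$, so (A) applies.

Let $y$ be an $\eta$-approximate fixed point, and write $H(y)=(z^k)_k$ with $z^k=f(x^k)$. Lemma 3.1(ii) and (iii) give

$$z^k\ge\tfrac12(z^{k-1}+z^{k+1})-\gamma e,\qquad\gamma:=\sqrt{q/\tau}+\tau\sqrt q\,\eta. \tag{7}$$

Let $X_k$ be the face of $X$ defined by the constraints active at $x^k$. The efficient point $x^k$ is relatively interior to $X_k$, so $f(X_k)\subset E(Z)$.

Now regard $x^k\in X_k$ and $\gamma\ge0$ as variables, and minimize $\gamma$ subject to the inequalities in (7). The size of this linear program is polynomially bounded independently of $\tau$ and $\eta$. Its value is therefore either zero or at least $2^{-P}$, where $P$ is a fixed polynomial in the input size. We may choose $\tau$ and $\eta$, of polynomial encoding length, so that the value of $\gamma$ in (7) is below $2^{-P}$. The linear program then returns an exact concave efficient chain.

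*Hardness.* Take a game from (B) with $n$ players, and let $\xi_j$ be the probability that player $j$ uses the second action. The advantages of the second actions over the first form an affine vector $A\xi+c$, which lies in $[-3,3]^n$ for $\xi\in[0,1]^n$. Let

$$\kappa(p):=p_+-(p-e)_+$$

be the projection onto $[0,1]^n$. Then $\xi$ is a Nash equilibrium if and only if $\xi=\kappa(\xi+A\xi+c)$.

Let $W$ consist of the vectors $w=(p,-p,-r,-s)$ satisfying

$$p\in[-4,4]^n,\quad r,s\in[0,4]^n,\quad r\ge p,\quad s\ge p-e,\quad0\le r-s\le e.$$

For each $p$, the choice $r=p_+$, $s=(p-e)_+$ is feasible and is the only efficient one. Take $l=2n$, so that every point of $\pi W$ is efficient. Put

$$G(w):=(g,-g),\qquad g:=(r-s)+A(r-s)+c\in[-4,4]^n.$$

Lemma 5.1 applies. If $w$ satisfies (6), then $\xi:=r-s$ equals $\kappa(p)$ and $p=\xi+A\xi+c$. Thus $\xi$ is an equilibrium.

The set $Z$ has a linear formulation of polynomial size, by the standard description of a convex hull of polytopes [2]. The variables are convex weights $\mu_0,\dots,\mu_3$ and vectors $u^k\in\mu_kW$, $k=1,2$. Since $\varphi^k$ is affine, the expression $\mu_k\varphi^k(u^k/\mu_k)$ extends to a linear function of $(\mu_k,u^k)$.

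All scaling factors used to normalize $W$ and $Z$ are absolute constants. An $\varepsilon_0$-approximation of $z^1$ therefore determines $\xi$ up to $O(\varepsilon_0)$ in each coordinate. As degrees and payoffs are bounded, projecting this estimate onto $[0,1]^n$ gives an $\varepsilon_1$-approximate equilibrium when $\varepsilon_0$ is a sufficiently small constant. □

In particular, it is PPAD-hard to approximate the point $\alpha(1/3)$ of a concave efficient arc to within $\varepsilon_0$, even if the arc may be chosen freely.

## 6. Nonclosed Efficient Sets and More Than Two Decision Makers

Two examples delimit Theorem 3.2. The first shows that $\rho=0$ is not admissible in part (ii). It is built on a cone of the type introduced by Arrow, Barankin and Blackwell [1].

THEOREM 6.1. *There is a compact convex set $Z\subset\mathbb R^7$ with two efficient points that are not joined by any concave efficient arc.*

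*Proof.* The set

$$W:=\{(\xi,-r,h)\mid\xi,r,h\in[0,1],\ \xi^2\le r(1-h)\}$$

is compact and convex. For $l=2$ we have $E(\pi W)=\{(\xi,-\xi^2)\mid\xi\in[0,1]\}$. Thus Lemma 5.1 applies to $G(\xi,-r,h):=(h,-h^2)$ and yields a compact convex set $Z\subset\mathbb R^7$.

A concave efficient arc from $a$ to $b$ would give a solution $w$ of (6). But $\pi w=G(w)$ means $\xi=h$ and $r=h^2$, so that $h^2\le h^2(1-h)$. Hence $w=(0,0,0)$, which is dominated by $(0,0,1)\in W$. □

For three DMs, the analogue of a concave arc is a concave map on the triangle $\Delta$ of convex weights. Denote its vertices by $e^1,e^2,e^3$.

PROPOSITION 6.1. *There are a polytope $Z\subset\mathbb R^5$ and points $a^1,a^2,a^3\in E(Z)$ such that no concave map $\beta:\Delta\to E(Z)$ satisfies $\beta(e^i)=a^i$ for $i=1,2,3$.*

*Proof.* Put $\mu^1:=(e^2+e^3)/2$ and $\mu^2:=(e^1+e^3)/2$. Let $Z$ be the convex hull of the points $a^i:=(e^i,0,0)$, $i=1,2,3$, and

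$$c^1:=(\mu^1,1,0),\qquad c^2:=(\mu^2,0,1).$$

The first three coordinates sum to 1 on $Z$, and the $a^i$ are efficient. If $\beta$ exists, concavity gives $\beta(\mu)\ge(\mu,0,0)$, so the first three coordinates of $\beta(\mu)$ equal $\mu$. Efficiency then forces $\beta(\mu^i)=c^i$ for $i=1,2$.

The barycenter of $\Delta$ equals $\frac13e^i+\frac23\mu^i$ for both $i=1$ and $i=2$. By concavity, each of the last two coordinates of its image is at least $2/3$. This is impossible, since their sum is at most 1 on $Z$. □
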